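# Optimal Uplink and Downlink Bit Schedules for Federated Linear Regression over All Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive quantization schemes for federated learning choose their bit-lengths by minimizing a convergence bound of one algorithm, and they disagree on whether precision should rise or fall. We determine what the best protocol can do in high-dimensional Gaussian linear regression with many clients. Clients keep their data and may perform any computation, and bit-lengths may depend on the data. For every schedule of uplink and downlink rates, a scalar recursion gives a lower bound on the error. A differentially quantized message-passing algorithm meets this bound with half a bit more per parameter, per round, on each link. When only one link is constrained, the two bounds coincide and the optimal schedule has a closed form. It is strictly increasing in the uplink and strictly decreasing in the downlink, the reverse of the trends obtained from range-based quantization.

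## I. Introduction

### A. Background

In federated learning (FL), a client spends energy on every bit that it sends or receives. A designer must divide a limited budget between the two links and among the rounds. Qu, Song and Tsui [1] posed this joint problem. They minimized a convergence bound for quantized local SGD and obtained FedAQ, whose bit-lengths descend in the uplink and ascend in the downlink.

An upper bound for one algorithm cannot tell whether these trends are inherent, or how much energy another algorithm could save. For that, one needs the error of the best protocol as a function of the whole schedule. The constants must be sharp, because competing schedules often differ only by constant factors.

### B. Related Works

*Schedules for a fixed algorithm:* Descending uplink rates are recommended in [1], and ascending ones in [2], [3]. The work closest to ours is by Zhu, Baron and Beirami [4]. They optimize the uplink rates of multi-processor approximate message passing (AMP) and, assuming a lossy state evolution, find asymptotically increasing rates. They do not study downlink compression or bound other protocols.

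*Lower bounds:* Bounds for general protocols in distributed estimation, such as [5], [6], hold up to constant or logarithmic factors. The recent bound for memory-limited Gaussian regression [7] also holds up to constants. The bidirectional bound of [8] concerns zero-respecting methods with random sparsification. Exact contraction factors are known for classes of single-worker quantized gradient methods [9]. Without quantization, AMP is optimal among first-order methods [10], [11].

*Rate–distortion theory:* Our use of entropy power follows work on the Gaussian CEO problem [12], [13]. Constant-gap bounds for cascaded source coding appear in [14], and Fisher information bounds for quantized data in [15]. In the source coding problems, each encoder observes a given Gaussian source. Here a client holds an entire data matrix, and what it can usefully extract depends on earlier broadcasts.

### C. Contributions and Organization

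- **A converse for every schedule.** Theorem 1 covers all protocols, including those whose bit-lengths adapt to the client and the data.
- **The joint problem within half a bit.** Theorems 2 and 3 match the converse up to half a bit per parameter, per round, on each link. We do not close this gap.
- **Exact solutions for each link.** Theorems 4 and 5 solve the uplink-only and downlink-only allocation problems of [1], in our model, over all protocols.

The main step shows that, under any protocol, the part of a client's score that it can communicate behaves like a Gaussian process with independent increments. Its variance is controlled by the error of the broadcast model.

Section II gives the model, Section III the joint results, and Section IV the special cases. Section V concludes. The longer proofs are in the Appendix.

## II. System Model

### A. Federated Learning

The unknown model is $w\sim\mathcal N(0,I_d)$. Fix $\delta,\sigma>0$. Each of $n$ clients holds $m=\lfloor\delta d/n\rfloor$ samples $Z_i=(A_i,b_i)$, where

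$$b_i=A_iw+\sigma\xi_i .$$

The entries of $A_i\in\mathbb R^{m\times d}$ are $\mathcal N(0,1/d)$ and those of $\xi_i$ are $\mathcal N(0,1)$. They are independent of each other and of $w$. The server has no data.

### B. Quantization Model

There are $K$ rounds. In round $t$, client $i$ uploads a bit string $M_{i,t}$, which is any function of $Z_i$ and the earlier broadcasts $V_{<t}$. The server then broadcasts a bit string $V_t$, which is any function of the collection $\Pi_t$ of all uploads so far. Shared and private randomness are allowed. The rates, in bits per parameter, are

$$U_t=\frac1{nd}\sum_i|M_{i,t}|,\qquad D_t=\frac{|V_t|}{d}.$$

They may be random, and are bounded by a constant independent of $n$ and $d$. We write $s_t=4^{-U_t}$ and $q_t=4^{-D_t}$.

### C. Energy and Error

As in [1], sending a bit costs $e_1>0$ and receiving one costs $e_2>0$. The energy per client and per parameter is $\sum_t(e_1U_t+e_2D_t)$.

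The error of an estimate $\hat w$ is $\|\hat w-w\|^2/d$. A *server estimate* is computed from $\Pi_K$, and a *broadcast estimate* from $V_{\le K}$.

We let $d\to\infty$ and then $n\to\infty$. We write $X\lesssim Y$ if

$$\lim_{n\to\infty}\limsup_{d\to\infty}\mathbb P(X>Y+\varepsilon)=0\quad\text{for every }\varepsilon>0,$$

and $X\approx Y$ if both directions hold. **These symbols hide no constant factors.**

## III. Theoretical Analysis and Design

### A. Convergence Analysis

Starting from $J_0=F_0=0$ and $E_0=1$, define

$$J_t=\frac{\delta}{\sigma^2+E_{t-1}},\qquad F_t=s_tF_{t-1}+(1-s_t)J_t,\tag{1}$$

$$E_t=\max\left\{\frac1{1+F_t},\ q_tE_{t-1}+\frac{1-q_t}{1+J_t}\right\}.\tag{2}$$

By induction, $F_{t-1}\le F_t\le J_t\le J_{t+1}$ and $E_t\le E_{t-1}$. Raising any rate cannot decrease $F_K$ or increase $E_K$.

**Theorem 1.** *For every protocol, every server estimate has error $\gtrsim1/(1+F_K)$ and every broadcast estimate has error $\gtrsim E_K$. Here (1)–(2) are evaluated at the realized rates.*

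*Proof.* See the Appendix.

The quantity $J_t$ bounds the Fisher information that clients can extract after hearing $V_{<t}$, and $F_t$ bounds the part that has reached the server. The uplink closes a fraction $1-s_t$ of a gap in information. The downlink closes a fraction $1-q_t$ of a gap in error.

### B. Joint Uplink and Downlink Quantization

Define $\bar J_t,\bar F_t,\bar E_t$ by the same initial values and by (1), with (2) replaced by

$$\bar E_t=q_t\bar E_{t-1}+\frac{1-q_t}{1+\bar F_t}.\tag{3}$$

The same monotonicity properties hold.

**Theorem 2.** *For every deterministic schedule, Algorithm 1 uses at most the given rates, and has server error $\approx1/(1+\bar F_K)$ and broadcast error $\approx\bar E_K$.*

*Proof.* See Appendix F.

**Theorem 3.** *Fix a schedule $(U_t,D_t)$ and $\lambda\in(0,1)$. Run Algorithm 1 at rates*

$$U_t+\tfrac12\log_2\tfrac1\lambda,\qquad D_t+\tfrac12\log_2\tfrac1{1-\lambda}.$$

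*Then $\bar F_t\ge F_t$ and $\bar E_t\le E_t$ for all $t$, where $F_t,E_t$ refer to the original schedule. In particular, half a bit on each link suffices.*

*Proof.* Assume the claim at $t-1$, so that $\bar J_t\ge J_t$. Then

$$\bar F_t\ge\lambda s_tF_{t-1}+(1-\lambda s_t)J_t=\lambda F_t+(1-\lambda)J_t\ge F_t .$$

Put $a=1/(1+J_t)$. By convexity of $x\mapsto1/(1+x)$,

$$\bar E_t-a\le(1-\lambda)\,q_t(E_{t-1}-a)+\lambda\Big(\frac1{1+F_t}-a\Big)\le E_t-a.\qquad\blacksquare$$

Let $B_K(\varepsilon)$ be the minimum of $\sum_t(e_1U_t+e_2D_t)$ subject to $E_K\le\varepsilon$. Taking $\lambda=e_1/(e_1+e_2)$ shows that the least energy budget for broadcast error $\lesssim\varepsilon$ lies between

$$B_K(\varepsilon)\quad\text{and}\quad B_K(\varepsilon)+\tfrac K2(e_1+e_2)\,h_2\!\Big(\frac{e_1}{e_1+e_2}\Big),$$

where $h_2$ is the binary entropy in bits.

### C. Algorithm

The quantizer $Q_R$ draws $2^{\lfloor dR-\sqrt d\rfloor}$ uniform unit vectors from fresh shared randomness. It sends the index of the one closest to its input $v$, and sends $\|v\|$ using $\lfloor\sqrt d\rfloor$ bits. Its output is that unit vector times $\sqrt{1-4^{-R}}\,\|v\|$. We set $Q_0=0$.

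For $\tau\le t$, define

$$\ell_{t,\tau}=(1-s_\tau)s_{\tau+1}\cdots s_t,\qquad c_{t,\tau}=q_tc_{t-1,\tau}+\frac{(1-q_t)\ell_{t,\tau}}{1+\bar F_t},\qquad c_{\tau-1,\tau}=0 .$$

**Algorithm 1.** Set $y_0=0$ and $\hat x_{i,0}=0$. For $t=1,\dots,K$:

1. Client $i$ computes
$$r_{i,t}=\frac{b_i-A_iy_{t-1}+\sum_{\tau<t}c_{t-1,\tau}r_{i,\tau}}{\sigma^2+\bar E_{t-1}},\qquad x_{i,t}=A_i^\top r_{i,t}+\frac{\bar J_t}{n}y_{t-1}.$$
2. Uplink: $\hat x_{i,t}=\hat x_{i,t-1}+Q_{U_t}(x_{i,t}-\hat x_{i,t-1})$.
3. The server forms $\hat w_t=\sum_i\hat x_{i,t}/(1+\bar F_t)$.
4. Downlink: $y_t=y_{t-1}+Q_{D_t}(\hat w_t-y_{t-1})$.

The outputs are $\hat w_K$ and $y_K$. This is multi-processor AMP [4] with differential coding on both links.

## IV. Special Cases Analysis

As in [1], we now constrain one link at a time. The other link may use arbitrarily large finite rates. In that limit (2) and (3) coincide, so Theorems 1 and 2 give the exact infimum of the error.

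### A. Uplink-only Quantization

Let $\phi(F)=\delta(1+F)/(1+\sigma^2(1+F))$.

**Theorem 4.** *The optimal server error for a given uplink schedule is $1/(1+F_K)$, where*

$$F_t=s_tF_{t-1}+(1-s_t)\phi(F_{t-1}).$$

*Under a budget $\sum_tU_t\le B$ with $B>0$, the unique optimal schedule is*

$$U_t=\tfrac12\log_2\!\big(1+c\,[1+\sigma^2(1+F_{t-1})]\big),$$

*where $c>0$ exhausts the budget. It is strictly increasing, and no data-dependent schedule within the budget does better.*

*Proof.* The first claim follows by letting $q_t\to0$. Theorem 1 holds at the realized rates, so it suffices to optimize over deterministic schedules.

Put $\omega_t=4^{U_t}-1$, and let $\phi[\cdot,\cdot]$ denote the divided difference. The gap $\gamma_t=\phi(F_{t-1})-F_{t-1}$ satisfies

$$\gamma_{t+1}=\gamma_t\,\frac{1+\omega_t\phi[F_{t-1},F_t]}{1+\omega_t},$$

so it stays positive. Since $\partial F_t/\partial U_t=\gamma_t\ln4/(1+\omega_t)$, the chain rule gives

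$$\frac{\partial F_K/\partial U_t}{\partial F_K/\partial U_{t+1}}=\frac{1+\omega_{t+1}\phi'(F_t)}{1+\omega_t\phi[F_{t-1},F_t]}.\tag{4}$$

An optimum exists and uses the whole budget. By (4), a zero rate next to a positive rate has the larger marginal gain. Hence all rates are positive at an optimum, and (4) equals one.

A fractional linear map satisfies $\phi[a,b]=\sqrt{\phi'(a)\phi'(b)}$. Thus $\omega_t\sqrt{\phi'(F_{t-1})}$ is constant in $t$, which is the stated formula. Under it,

$$4^{U_1+\dots+U_t}\binom{F_t}{1}=\begin{pmatrix}1+c\delta&c\delta\\ c\sigma^2&1+c(1+\sigma^2)\end{pmatrix}^{t}\binom01 .$$

The total rate is therefore strictly increasing in $c$, so $c$ is unique. Finally, $F_t$ is strictly increasing in $t$. ∎

### B. Downlink-only Quantization

Let $\psi(E)=(\sigma^2+E)/(\sigma^2+\delta+E)$.

**Theorem 5.** *The optimal broadcast error for a given downlink schedule is $E_K$, where*

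$$E_t=q_tE_{t-1}+(1-q_t)\psi(E_{t-1}).$$

*Under a budget $\sum_tD_t\le B$ with $B>0$, the unique optimal schedule is*

$$D_t=\tfrac12\log_2\!\big(1+c\,[\sigma^2+\delta+E_{t-1}]\big),$$

*where $c>0$ exhausts the budget. It is strictly decreasing, and no data-dependent schedule within the budget does better.*

*Proof.* Let $s_t\to0$ and repeat the preceding proof with $\psi$ in place of $\phi$. The gap is now negative, so $E_t$ decreases strictly. Again $\omega_t\sqrt{\psi'(E_{t-1})}$ is constant. Uniqueness follows from

$$4^{D_1+\dots+D_t}\binom{E_t}{1}=\begin{pmatrix}1+c&c\sigma^2\\ c&1+c(\sigma^2+\delta)\end{pmatrix}^{t}\binom11 .\qquad\blacksquare$$

These results do not contradict [1]. FedAQ resends the whole model and quantizes each update afresh, so its rates follow the ranges of those vectors. Algorithm 1 sends only differences from what the receiver already holds.

### C. Unlimited Rounds

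**Corollary 1.** *Let $\varepsilon$ lie strictly between the positive fixed point of $\psi$ and $1$. Over all $K$, the infimal total rates for error $\varepsilon$ in the two special cases are*

$$B_{\rm up}=\frac1{\ln4}\int_0^{1/\varepsilon-1}\frac{dF}{\phi(F)-F},\qquad B_{\rm down}=\frac1{\ln4}\int_\varepsilon^1\frac{dE}{E-\psi(E)} .$$

*Every protocol with broadcast error $\lesssim\varepsilon$ needs an energy budget of at least $e_1B_{\rm up}+e_2B_{\rm down}$.*

*Proof.* We have $U_t\ln4=\int_{F_{t-1}}^{F_t}dF/(\phi(F_{t-1})-F)$. Since $\phi$ is increasing, the sum over $t$ is at least the stated integral. It converges to that integral as the steps shrink. The downlink is identical. The last claim follows from Theorem 1 and monotonicity in the rates. ∎

For $\delta>1$ and $\sigma\to0$, these totals are $\frac{1}{2(\delta-1)}\log_2\frac1\varepsilon$ and $\frac{\delta}{2(\delta-1)}\log_2\frac1\varepsilon$, up to terms bounded in $\varepsilon$.

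## V. Conclusion

For Gaussian linear regression with many clients, we characterized the best error under every bit schedule. The answer is exact when one link is constrained, and within half a bit when both are. The exact joint trade-off remains open. The results are asymptotic, and the random codebooks of Algorithm 1 are not computationally efficient.

## Appendix

We first fix notation and state five lemmas. We then combine them to prove Theorem 1.

Information is measured in nats. Constants $C$ do not depend on $n$ or $d$. The symbols $O$, $o$ and $o_P$ refer to $d\to\infty$ with $n$ fixed. The Gaussian matrices below have bounded operator norm except with exponentially small probability. That event contributes $o(1)$ to the moments we use, and we ignore it.

By fixing the seeds that maximize the probability of violating the bound, we may assume that the protocol is deterministic. We append the value of $U_t$ to $V_t$. This costs $O(\log d)$ bits and makes $F_t,E_t,J_{t+1}$ functions of $V_{\le t}$.

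The inputs that produce a given transcript form a product set. This has two standard consequences.

- **(P1)** Given $(w,\Pi_t)$, the $Z_i$ are independent. The law of $Z_i$ depends on $\Pi_t$ only through $M_{i,\le t}$ and $V_{<t}$.
- **(P2)** $\mathbb P(V_{<t}=v\mid w,Z_i)$ depends on $Z_i$ only through the messages that client $i$ sends on hearing $v$.

Let $\kappa_i=I(Z_i;w,V_{\le K})$. Since the $Z_i$ are independent given $w$,

$$\sum_i\kappa_i\le\frac{nm}2\ln(1+\sigma^{-2})+H(V_{\le K})\le Cd.\tag{5}$$

For the analysis only, we add weak side information $Y=\sqrt\beta\,w+\mathcal N(0,I_d)$, a standard perturbation device (see [16]). Put

$$\mathcal F_{i,t}=\sigma(Z_i,Y,V_{<t}),\qquad \Sigma_{i,t}=\operatorname{Cov}(w\mid\mathcal F_{i,t}).$$

The identity $\frac{d}{d\beta}\mathbb E\operatorname{tr}\Sigma_{i,t}=-\mathbb E\|\Sigma_{i,t}\|_F^2$ [17], integrated over $[0,d^{-1/2}]$ and summed over $i,t$, yields a value of $\beta$ with

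$$\mathbb E\|\Sigma_{i,t}\|_F^2=O(d^{3/2})\ \text{ for all }i,t,\qquad I(w;Y)\le\sqrt d .\tag{6}$$

Property (P1) remains true if we also condition on $Y$, and on extra $\mathcal F_{i,t}$-measurable messages that the server ignores. Define

$$S_i=A_i^\top\xi_i/\sigma,\quad S=\sum_iS_i,\quad z_{i,t}=\mathbb E[\xi_i\mid\mathcal F_{i,t}]/\sigma,\quad\mu_{i,t}=\operatorname{tr}\Sigma_{i,t}/d .$$

Thus $S$ is the score of the full data with respect to $w$. For $X\in\mathbb R^d$ with conditional density $p$, define the *pointwise entropy power*

$$N(X\mid\mathcal W)=p(X\mid\mathcal W)^{-2/d}/(2\pi e).$$

It is a random variable. We set $N(0\mid\mathcal W)=0$.

**Lemma 1.** *Let $\mathbb E\|X\|^2$ and $\mathbb E\|X'\|^2$ be $O(d)$. The following hold up to $o_P(1)$.*

*(a) $N(X\mid\mathcal W)\le\|X-c\|^2/d$ for every $\mathcal W$-measurable $c$.*

*(b) $N(X\mid\mathcal W,\mathcal W')\le N(X\mid\mathcal W)$.*

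*(c) For discrete $M$, $N(X\mid\mathcal W,M)\ge\mathbb P(M\mid\mathcal W)^{2/d}N(X\mid\mathcal W)$. If $M$ is a string of $O(d)$ bits, then $\mathbb P(M\mid\mathcal W)^{2/d}\ge4^{-|M|/d}$.*

*(d) If $X,X'$ are independent given $\mathcal W$, then $N(X+X'\mid\mathcal W)\ge N(X\mid\mathcal W)+N(X'\mid\mathcal W)$.*

Let $\gamma$ be the law of $A_i$, and let $k=\lfloor d^{1/4}\rfloor$. The next lemma spreads the information in a message over many nearly orthogonal replicas. Such replicas are used in spin glass theory by Subag [18].

**Lemma 2.** *Let $\mathcal H\subset\mathcal F$ be $\sigma$-fields. Let $\Gamma$ be an $\mathcal F$-measurable $m\times d$ matrix of bounded operator norm, with $\mathbb E\,\mathrm{KL}(\mathrm{law}(\Gamma\mid\mathcal H)\,\|\,\gamma)=O(d\log d)$. Let $R$ satisfy $I:=I(R;\mathcal F\mid\mathcal H)=O(d)$, and let $R^1,\dots,R^k$ be independent copies of $R$ given $\mathcal F$. Then there is $\tilde\Gamma\sim\gamma$, independent of $(\mathcal H,R^1,\dots,R^k)$, with*

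$$\mathbb E\|\Gamma-\tilde\Gamma\|_F^2\le2k\,(I+o(d))/d.\tag{7}$$

*Let $\Lambda$ be $\Gamma-\tilde\Gamma$ or its transpose. Let $x$ be a function of $(\mathcal F,R)$, with copies $x^j$. Suppose that $\mathbb E\|x\|^4=O(d^2)$, $\mathbb E[x\mid\mathcal F]=0$ and $\mathbb E\|\operatorname{Cov}(x\mid\mathcal F)\|_F^2=O(d^{3/2})$. Then for some $j$,*

$$\mathbb E\|\Lambda x^j\|^2\le C\,(I\,\mathbb E\|x\|^4/d)^{1/2}+o(d).\tag{8}$$

*If $\mathcal H$ is trivial and $\Gamma\sim\gamma$, then (8) holds with $k=1$ and without the two conditional hypotheses on $x$.*

**Lemma 3.** $\|z_{i,t}\|^2/m\le1/(\sigma^2+\mu_{i,t})+o_P(1)$.

Without communication, this follows from the known relation between signal and measurement errors [16]. The difficulty here is that the broadcasts depend arbitrarily on $A_i$.

**Lemma 4.** *There are positive random multiples $a_{i,t}$ of $1/(n^2d)$ and standard Gaussian vectors $G_{i,t}\in\mathbb R^d$ with the following properties. Write*

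$$X_{i,t}=\sum_{\tau\le t}\sqrt{a_{i,\tau}}\,G_{i,\tau},\quad\alpha_{i,t}=\sum_{\tau\le t}a_{i,\tau},\quad X_t=\sum_iX_{i,t},\quad\alpha_t=\sum_i\alpha_{i,t}.$$

*(i) $(a_{i,t},G_{i,t})$ is a function of $(Z_i,w,Y,V_{<t})$ and randomness private to $i$.*

*(ii) $G_{1,t},\dots,G_{n,t}$ are independent of each other, and jointly of $w$, $Y$, $\Pi_{t-1}$, the earlier $G$'s, and all $a_{j,\tau}$ with $\tau\le t$.*

*(iii) $\alpha_{i,t}\le\|z_{i,t}\|^2/d+C/n^2+o_P(1)$, and $\mathbb E\alpha_t^2\le C$.*

*(iv) For $\mathcal W\subset\sigma(w,\Pi_t)$, $\ \mathbb E\|\mathbb E[S-X_t\mid\mathcal W]\|^2\le Cd\sqrt{(\log n)/n}+o(d)$.*

**Lemma 5.** *Let $T$ be $\Pi_t$ or $V_{\le t}$, and let $P=1/N(w\mid T)$. Then $P\lesssim C$. If $a,b\ge0$ are bounded functions of $T$ and*

$$\alpha_t-N(X_t\mid w,T)\lesssim a-bP,$$

*then $P\lesssim(1+a)/(1+b)$.*

**Proof of Theorem 1.** Put

$$P_t=\frac1{N(w\mid V_{\le t})},\quad g_t=\alpha_t-N(X_t\mid w,V_{\le t}),\quad L_t=(1+J_t)E_t-1\ge0 .$$

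We prove by induction that

$$P_t\lesssim1/E_t,\qquad g_t\lesssim J_t-L_tP_t.\tag{9}$$

This holds at $t=0$. Assume it at all times before $t$.

*Step 1: the clients.* Fix $\tau\le t$. The variable $\ln[p(w\mid\mathcal F_{i,\tau})/p(w\mid V_{<\tau})]$ has mean at most $\kappa_i+\sqrt d$, and its negative part has mean at most $1$. By (5) and (9), for a uniformly random client $i$,

$$N(w\mid\mathcal F_{i,\tau})\approx1/P_{\tau-1}\gtrsim E_{\tau-1}.$$

Apply Lemma 1(a) with the posterior mean, and take conditional expectations. This gives $\frac1n\sum_i(E_{\tau-1}-\mu_{i,\tau})_+\approx0$. Lemmas 3 and 4(iii) then yield

$$\sum_i(\alpha_{i,\tau}-J_\tau/n)_+\approx0.\tag{10}$$

*Step 2: the uplink.* Let $f_{i,\tau}=\alpha_{i,\tau}-N(X_{i,\tau}\mid w,Y,\Pi_\tau)$ and $s_{i,\tau}=4^{-|M_{i,\tau}|/d}$.

With high probability, the $a$'s can be described by $O(\log d)$ bits. By Lemma 1(b,c), conditioning on them changes entropy powers by $o_P(1)$. By Lemmas 4(ii) and 1(d), adding $\sqrt{a_{i,\tau}}G_{i,\tau}$ therefore raises the entropy power by at least $a_{i,\tau}$.

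Next reveal $M_{i,\tau}$ and use Lemma 1(c). The other uploads of the round have no effect, by (P1) and Lemma 4(i). Hence

$$f_{i,\tau}\le(1-s_{i,\tau})\alpha_{i,\tau}+s_{i,\tau}f_{i,\tau-1}+o_P(1).$$

Unroll this recursion and use (10), followed by Jensen's inequality over clients:

$$\sum_if_{i,t}\lesssim\sum_{\tau\le t}\Big(1-\frac1n\sum_is_{i,\tau}\cdots s_{i,t}\Big)(J_\tau-J_{\tau-1})\le\sum_{\tau\le t}(1-s_\tau\cdots s_t)(J_\tau-J_{\tau-1})=F_t .$$

The $X_{i,t}$ are independent given $(w,Y,\Pi_t)$. By Lemma 1(d,b),

$$g_t\lesssim\alpha_t-N(X_t\mid w,\Pi_t)\lesssim F_t.\tag{11}$$

Lemma 5 gives $1/N(w\mid\Pi_t)\lesssim1+F_t$ and $P_t\lesssim1+F_t$.

*Step 3: the downlink.* Let $\theta=\mathbb P(V_t\mid w,V_{<t})^{2/d}\le1$. The same use of Lemma 1, together with (10), gives

$$g_t\lesssim(1-\theta)\alpha_t+\theta g_{t-1}\lesssim J_t-\theta(J_t-g_{t-1}).$$

The two parts of (9) at time $t-1$ give

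$$J_t-g_{t-1}\gtrsim J_t-J_{t-1}+L_{t-1}P_{t-1}\gtrsim P_{t-1}\big[(1+J_t)E_{t-1}-1\big].$$

By Bayes' rule and Lemma 1(c),

$$\theta P_{t-1}=P_t\,\mathbb P(V_t\mid V_{<t})^{2/d}\gtrsim q_tP_t .$$

Therefore

$$g_t\lesssim J_t-L'P_t,\qquad L'=q_t\big[(1+J_t)E_{t-1}-1\big].\tag{12}$$

By Lemma 5, $1/P_t\gtrsim(1+L')/(1+J_t)$, which is the second entry in (2). Together with Step 2, this proves $P_t\lesssim1/E_t$.

If the second entry attains the maximum in (2), then $L_t=L'$, and (12) completes (9). Otherwise $L_t=(J_t-F_t)/(1+F_t)$, and $J_t-L_tP_t\gtrsim F_t\gtrsim g_t$ by (11).

This closes the induction. The theorem follows from Lemma 1(a) at $t=K$. ∎

### A. Proof of Lemma 1

Let $B_u$ be the centered ball of volume $(2\pi eu)^{d/2}$. Its radius is $(1+o(1))\sqrt{du}$.

(a) The event $\{N\ge u,\ X-c\in B_{u-\varepsilon}\}$ has probability at most $(1-\varepsilon/u)^{d/2}$. Taking $c=0$ shows that $N$ is tight. A finite grid of values $u$ proves the claim.

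(b) Apply Markov's inequality to $p(X\mid\mathcal W)/p(X\mid\mathcal W,\mathcal W')$, whose mean is at most one.

(c) The first claim is $p(x\mid\mathcal W)\ge\mathbb P(M\mid\mathcal W)\,p(x\mid\mathcal W,M)$. For the second, the strings of probability below $2^{-|M|-\sqrt d}$ have total probability $O(d\,2^{-\sqrt d})$.

(d) Condition on $\mathcal W$. If either entropy power is near zero, use (b). By a finite grid, it remains to bound

$$\mathbb P\big(N(X)\ge u,\ N(X')\ge u',\ N(X+X')\le u+u'-\varepsilon\big)$$

for constants $u,u'>0$. This probability equals $\int_\Omega f*f'$. Here $f,f'$ have mass at most one and are bounded by $1/\mathrm{vol}B_u$ and $1/\mathrm{vol}B_{u'}$, and $\mathrm{vol}\,\Omega\le\mathrm{vol}B_{u+u'-\varepsilon}$.

By Riesz's inequality [19, Thm. 3.7], the integral does not decrease when $f,f',1_\Omega$ are replaced by their symmetric decreasing rearrangements. Moving the mass of $f$, and then of $f'$, toward the origin up to the density bound does not decrease it either.

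The integral is thus at most the probability that the sum of independent uniform points of $B_u$ and $B_{u'}$ lies in $B_{u+u'-\varepsilon}$. This tends to zero. ∎

### B. Proof of Lemma 2

Conditional independence gives $I(\Gamma;R^1,\dots,R^k\mid\mathcal H)\le kI$. By the chain rule, the law of $\Gamma$ given $(\mathcal H,R^1,\dots,R^k)$ has expected divergence at most $kI+O(d\log d)$ from $\gamma$.

Talagrand's inequality [20] states that $W_2^2(\nu,\gamma)\le(2/d)\,\mathrm{KL}(\nu\|\gamma)$ for every law $\nu$. Applying it conditionally gives (7).

For (8), note that

$$\sum_j\|\Lambda x^j\|^2\le\|\Lambda\|_{\rm op}\|\Lambda\|_F\Big\|\sum_jx^jx^{j\top}\Big\|_F,$$

$$\mathbb E\Big\|\sum_jx^jx^{j\top}\Big\|_F^2=k\,\mathbb E\|x\|^4+k(k-1)\,\mathbb E\|\operatorname{Cov}(x\mid\mathcal F)\|_F^2=k\big(\mathbb E\|x\|^4+o(d^2)\big).$$

Apply Cauchy–Schwarz and divide by $k$. In the last case of the lemma, there is no $O(d\log d)$ term and there are no cross terms. ∎

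### C. Proof of Lemma 3

Drop the indices $i,t$. Let $\bar w=\mathbb E[w\mid\mathcal F]$, $x=w-\bar w$ and $v=\mathbb E[\|Ax\|^2\mid\mathcal F]/m$. Since $\xi-\sigma z=-Ax/\sigma$,

$$\sigma^2\|z\|^2/m=1-v/\sigma^2+o_P(1).$$

It therefore suffices to prove $\sigma^2(\mu-v)\le\mu v+o_P(1)$.

Suppose this fails. Along a subsequence, $(\mu,v)$ converges in law, and the support of the limit contains a point with

$$\sigma^2(\mu_0-v_0)>\mu_0v_0.\tag{13}$$

For small $\eta>0$, the event $\Omega=\{|\mu-\mu_0|<\eta,\ |v-v_0|<\eta\}$ has probability bounded away from zero. We condition on $\Omega$ from now on. This preserves the covariance bound in (6), and the law of $w$ given $\mathcal F$.

Let $w^\circ$ be $\bar w$ rounded to $d^{-1}\mathbb Z^d$, and put $T=(Y,V_{<t},M_{i,<t},w^\circ,1_\Omega)$. Before conditioning, $Y$ is independent of $A$, and the rest of $T$ has entropy $O(d\log d)$. Hence

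$$\mathbb E\,\mathrm{KL}(\mathrm{law}(A\mid T)\,\|\,\gamma)=O(d\log d).$$

By (P2), the posterior of $w$ has the form

$$p_Z(w)\propto\pi_T(w)\exp\!\big(-\|b-Aw\|^2/2\sigma^2\big),\tag{14}$$

where $\pi_T$ depends only on $T$.

*A second dataset with the same $T$.* Fix $\rho\in(0,1)$. Let $\hat A=A+\sqrt{1/\rho-1}\,\Gamma_0$, with fresh $\Gamma_0\sim\gamma$. Draw $Z'=(A',b')$ from the law of $Z$ given $(T,\hat A)$, using fresh randomness. Then $Z,Z'$ are exchangeable given $T$, and $w$ is independent of $Z'$ given $(Z,T)$. Put

$$\Gamma=\frac{A'-\rho A}{\sqrt{1-\rho^2}},\qquad\Gamma'=\frac{A-\rho A'}{\sqrt{1-\rho^2}} .$$

If $A'$ were instead drawn from the Gaussian posterior $\gamma(\cdot\mid\hat A)$, then $\Gamma$ would have law $\gamma$ given $(Z,T)$. By convexity and the chain rule,

$$\mathbb E\,\mathrm{KL}(\mathrm{law}(\Gamma\mid Z,T)\,\|\,\gamma)\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(A\mid T,\hat A)\,\|\,\gamma(\cdot\mid\hat A)\big)=O(d\log d).$$

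By exchangeability, the same holds for $\Gamma'$ given $(Z',T)$. We apply Lemma 2 twice, each time with $R=w$ and larger $\sigma$-field $\sigma(Z,Z',T)$.

*Second moments.* First take the matrix $\Gamma$ and $\mathcal H=\sigma(Z,T)$. Then $I=0$, so by (8) we may replace $\Gamma x$ by $\tilde\Gamma x$ up to $o(d)$ in mean square. Write

$$\bar v=\mathbb Ev,\qquad\chi=\mathbb E\mu-\bar v>0,\qquad v'=\bar v+(1-\rho^2)\chi .$$

We obtain

$$\mathbb E\|A'x\|^2=mv'+o(d),\qquad\mathbb E\langle\Gamma'x,A'x\rangle=-\rho\sqrt{1-\rho^2}\,m\chi+o(d).\tag{15}$$

*An upper bound on information.* Let $I=I(w;Z\mid Z',T)$. Then $I\le\mathbb E\,\mathrm{KL}(p_Z\|p_{Z'})$. By exchangeability, the right side is half the symmetrized divergence, in which the normalizers of (14) cancel. Thus

$$2\sigma^2I\le\mathbb E\|b'-A'w\|^2-\mathbb E\|b-Aw\|^2 .$$

Substitute $w=\bar w+x$. The cross terms vanish. The mean of $p_{Z'}$ also rounds to $w^\circ$, so exchangeability gives $\mathbb E\|b'-A'\bar w\|^2=\mathbb E\|b-A\bar w\|^2+o(d)$. By (15),

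$$2\sigma^2I\le(1-\rho^2)m\chi+o(d).\tag{16}$$

*A lower bound on information.* Now take the matrix $\Gamma'$ and $\mathcal H=\sigma(Z',T)$. Let $\Phi=\sum_jA'x^jx^{j\top}$. Then $\mathbb E\langle\Gamma',\Phi\rangle=k\,\mathbb E\langle\Gamma'x,A'x\rangle$.

Replacing $x^j$ by $w^j-w^\circ$ moves it by at most $d^{-1/2}$ and makes $\Phi$ independent of $\tilde\Gamma'$. Hence $\mathbb E\langle\tilde\Gamma',\Phi\rangle=o(kd)$.

Moreover, $\|x\|^2=\|w\|^2-\|\bar w\|^2-2\langle\bar w,x\rangle$. By (6) and the concentration of $\|w\|^2$, this equals $d\mu+o_P(d)$. All moments of $\|x\|^2/d$ are bounded. Using (6) again for the cross terms, we get

$$\mathbb E\|\Phi\|_F^2\le k\,d(\mu_0+\eta)\,mv'+o(kd^2).$$

Cauchy–Schwarz, (7) and (15) now give

$$\rho^2(1-\rho^2)m^2\chi^2\le2I(\mu_0+\eta)mv'+o(d^2).$$

With (16), this yields $\rho^2\sigma^2\chi\le(\mu_0+\eta)v'+o(1)$. Let $d\to\infty$, then $\eta\to0$ and $\rho\to1$. The result contradicts (13). ∎

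### D. Proof of Lemma 4

Set $z_{i,0}=0$, $z_{i,K+1}=\xi_i/\sigma$ and $\Delta_{i,t}=z_{i,t}-z_{i,t-1}$. Then

$$S_i=\sum_{t=1}^{K+1}A_i^\top\Delta_{i,t},\qquad\mathbb E\|\Delta_{i,t}\|^4\le Cm^2 .$$

For $t\ge2$, $\Delta_{i,t}$ is centered given $\mathcal F_{i,t-1}$, with conditional covariance at most $\sigma^{-4}A_i\Sigma_{i,t-1}A_i^\top$. By (6), it meets the hypotheses on $x$ in Lemma 2. The same bound gives $\langle z_{i,t-1},\Delta_{i,t}\rangle=o_P(d)$.

Let $\hat\Delta_{i,t}$ be $\Delta_{i,t}$ rounded to $n^{-1}\mathbb Z^m$. Then $H(\hat\Delta_{i,t})\le Cm\log n$. Define

$$a_{i,t}=\|\hat\Delta_{i,t}\|^2/d+n^{-2}.$$

The increments are asymptotically orthogonal, and each rounding error has norm at most $\sqrt m/n$. This proves (iii).

For $t\le K$, let $M^+_{i,t}$ consist of $M_{i,t}$, $\hat\Delta_{i,t}$, and $A_i^\top\Delta_{i,t}$ rounded to $d^{-1}\mathbb Z^d$. It is $\mathcal F_{i,t}$-measurable and has entropy $O(d\log d)$. Let $\mathcal G_t$ be generated by $w$, $Y$ and all $M^+_{j,\tau}$ with $\tau\le t$.

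Put $\eta_i=(\kappa_i/d+(\log n)/n)^{1/2}$. We claim that for $t\le K+1$,

$$\mathbb E\,W_2^2\Big(\mathrm{law}(A_i^\top\Delta_{i,t}\mid\mathcal G_{t-1},\hat\Delta_{i,t}),\ \mathcal N(0,a_{i,t}I_d)\Big)\le Cm\eta_i+o(d).\tag{17}$$

For $t\ge2$, apply Lemma 2 with

$$\Gamma=A_i,\quad\mathcal F=\mathcal F_{i,t-1},\quad\mathcal H=\sigma(Y,V_{<t-1},M^+_{i,<t}),\quad R=(w,V_{t-1},\hat\Delta_{i,t}),\quad x=\Delta_{i,t}.$$

The messages in $\mathcal H$ are functions of $(Z_i,Y,V_{<t-1})$, so $I\le\kappa_i+Cm\log n$. For $t=1$, use the last case of Lemma 2 with $\mathcal F=\sigma(Z_i)$ and $R=(w,Y,\hat\Delta_{i,1})$. The same bound on $I$ holds.

In both cases, (8) couples $A_i^\top\Delta_{i,t}$ to $\tilde\Gamma^\top\hat\Delta_{i,t}$ with mean square error at most $Cm\eta_i+o(d)$. Given $(\mathcal H,R)$, the latter vector has law $\mathcal N(0,\|\hat\Delta_{i,t}\|^2I_d/d)$. Adding $n^{-2}$ to the variance costs at most $d/n^2\le Cm\eta_i$. By (P1), conditioning on $(\mathcal H,R)$ and on $(\mathcal G_{t-1},\hat\Delta_{i,t})$ give the same law of $A_i^\top\Delta_{i,t}$. This proves (17).

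For $\tau>t$, (17) bounds the mean square of $\mathbb E[A_i^\top\Delta_{i,\tau}\mid\mathcal G_t]$ by $Cm\eta_i+o(d)$. For $\tau\le t$, the vector $A_i^\top\Delta_{i,\tau}$ is $\mathcal G_t$-measurable up to rounding. Hence the martingale difference

$$\zeta_{i,t}=\mathbb E[S_i\mid\mathcal G_t]-\mathbb E[S_i\mid\mathcal G_{t-1}]$$

is within $Cm\eta_i+o(d)$ of $A_i^\top\Delta_{i,t}$ in mean square. So (17) also holds for $\zeta_{i,t}$.

Generate $\sqrt{a_{i,t}}\,G_{i,t}$ from $\zeta_{i,t}$ through the optimal conditional coupling, using fresh private randomness. By (P1), the laws involved depend only on $(w,Y,V_{<t})$ and the enlarged messages of client $i$. This gives (i).

The earlier $G$'s carry no information about the data beyond $\mathcal G_{t-1}$, and the clients are independent given $\mathcal G_{t-1}$. This gives (ii).

Given $\mathcal G_{t-1}$, the errors $\zeta_{i,t}-\sqrt{a_{i,t}}G_{i,t}$ are centered and independent across $i$. Their mean squares therefore add. By (5) and Jensen's inequality,

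$$\mathbb E\big\|\mathbb E[S\mid\mathcal G_t]-X_t\big\|^2\le Cm\sum_i\eta_i+o(d)\le Cd\sqrt{(\log n)/n}+o(d).$$

Since $\sigma(w,\Pi_t)\subset\mathcal G_t$, (iv) follows. ∎

### E. Proof of Lemma 5

Given all the data, the posterior of $w$ is Gaussian with precision at most $CI_d$. Lemma 1(b) gives $P\lesssim C$.

Let $c=\mathbb E[X_t\mid w,T]$. We have $\|X_t\|^2/d\approx\alpha_t$, so Lemma 1(a) and the hypothesis give

$$\big(\|X_t\|^2-\|X_t-c\|^2\big)/d\lesssim a-bP.$$

The left side has bounded second moment, and its conditional mean given $(w,T)$ is $\|c\|^2/d$. The right side is a function of $(w,T)$. Hence $\|c\|^2/d\lesssim a-bP$.

The posterior score is

$$h=\nabla_w\ln p(w\mid T)=-w+\mathbb E[S\mid w,T].$$

Since $\mathbb E\langle w,S\rangle^2\le Cd$, Lemma 4(iv) yields

$$\|h\|^2/d\lesssim1+a-bP,\tag{18}$$

and $\|h\|^2/d$ has bounded second moment.

Let $P^*=(1+a)/(1+b)$, and suppose that $P\lesssim P^*$ fails. We can then choose a sequence of pairs $(n,d)$ along which (18) holds in probability, constants $u,\varepsilon>0$, and events $\Omega$ determined by $T$, such that:

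- $P^*\le u$ on $\Omega$;
- $\Omega\cap\{P\ge u+2\varepsilon\}$ has probability bounded away from zero.

Let $\chi=1_\Omega\min\{1,(P-u-\varepsilon)_+/\varepsilon\}$, and reweight the law of $(w,T)$ by $\chi^2/\mathbb E\chi^2$.

Since $\nabla P=2Ph/d$, we have $\|\nabla\chi\|\le C_\varepsilon\|h\|/d$. Where $\chi>0$, we have $1+a-bP\le P^*\le u$. By (18), the new conditional Fisher information of $w$ given $T$ is

$$\mathcal I=\mathbb E\|\chi h+2\nabla\chi\|^2/\mathbb E\chi^2\le d(u+o(1))$$

along the sequence.

The new conditional density is at least $\chi^2p(w\mid T)$. The new conditional entropy is therefore at most

$$\frac d2\ln\frac{2\pi e}{u+\varepsilon}+\frac1{\mathbb E\chi^2}.$$

Stam's inequality [21], combined with Jensen's inequality over $T$, states that this entropy is at least $\frac d2\ln(2\pi e\,d/\mathcal I)$. These bounds contradict each other for large $d$. ∎

### F. Proof of Theorem 2

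In this proof, $J,F,E$ denote the barred quantities. Let $A,\xi,r_t$ be the clients' arrays, stacked.

*The quantizer.* Let $p=1-4^{-R}$. A spherical cap of correlation $\rho$ has measure $(1-\rho^2)^{d/2+o(d)}$. So the chosen codeword has correlation $\sqrt p+o_P(1)$ with the input. Its orthogonal part has uniform direction. For inputs of norm $O_P(\sqrt d)$, it follows that

$$Q_R(v)=pv+\sqrt{p(1-p)}\,\frac{\|v\|}{\sqrt d}\,G+o_P(\sqrt d),\tag{19}$$

where $G$ is a fresh standard Gaussian vector.

*An ideal recursion.* Put $v_t=w-y_{t-1}$ and

$$k_t=Av_t+\sum_{\tau<t}c_{t-1,\tau}r_\tau,\qquad r_t=\frac{\sigma\xi+k_t}{\sigma^2+E_{t-1}},\qquad h_t=A^\top r_t-J_tv_t.\tag{20}$$

Then $\sum_ix_{i,t}=J_tw+h_t$. Write $\sum_i\hat x_{i,t}=F_tw+\hat h_t$. By (19), up to negligible terms,

$$\hat h_t=\hat h_{t-1}+(1-s_t)(h_t-\hat h_{t-1})+\nu_t,\qquad y_t=y_{t-1}+(1-q_t)(\hat w_t-y_{t-1})+\nu'_t.\tag{21}$$

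Here $\nu_t,\nu_t'$ are scalar multiples of fresh standard Gaussian vectors. In the ideal recursion, we set their coordinate variances to

$$s_t(1-s_t)(J_t-F_{t-1})\quad\text{and}\quad q_t(1-q_t)\Big(E_{t-1}-\frac1{1+F_t}\Big).\tag{22}$$

Then $v_t$ equals $-\sum_{\tau<t}c_{t-1,\tau}h_\tau$ plus a fixed linear combination of Gaussian vectors independent of $(A,\xi)$. Thus (20) is a linear AMP iteration with its Onsager terms.

State evolution ([22]; see [11] for the version with memory) says the following about such an iteration. All normalized inner products converge in probability to the covariances of a scalar model. In that model, $(k_t)$ and $(h_t)$ are centered Gaussian sequences, independent of $w$, $\xi$ and the noises, with

$$\mathbb Ek_tk_\tau=\mathbb Ev_tv_\tau,\qquad\mathbb Eh_th_\tau=\delta\,\mathbb Er_tr_\tau .$$

Degenerate covariances are covered by continuity, because the iteration is linear and $\|A\|_{\rm op}$ is bounded.

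We claim that in the scalar model, $y_t=\mathbb E[w\mid y_{\le t}]$, with error $E_t$. Assume this before time $t$. For $\tau\le t$ we then have $\mathbb Ev_\tau v_t=E_{t-1}$, and so $\mathbb Eh_\tau h_t=J_\tau$. Thus $h$ has independent increments.

Each update in (21) with variance (22) is a Gaussian test channel: the increment is the conditional mean of the quantized difference given that increment. Inductively, $\hat h_t=\mathbb E[h_t\mid\hat h_{\le t}]$ has independent increments and variance $F_t$. Consequently, $\hat w_t$ is the posterior mean of $w$ given $(F_\tau w+\hat h_\tau)_{\tau\le t}$, with error $1/(1+F_t)$.

The difference $\hat w_t-y_{t-1}$ is then independent of $y_{<t}$, with variance $E_{t-1}-1/(1+F_t)$. The second test channel proves the claim, with $E_t$ given by (3).

*The actual variances.* It remains to show by induction that the actual variances are $\approx$ those in (22). If this holds for all earlier updates, then the actual and ideal aggregated iterates agree up to normalized error $\approx0$, since $\|A\|_{\rm op}$ is bounded. The downlink variance follows at once.

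For the uplink, let $\nu_{i,\tau}$ be client $i$'s noise in (19), and put $\varphi=r_t-\sum_{\tau<t}\ell_{t-1,\tau}r_\tau$. Up to a vector of norm $C\sqrt d/n$, with high probability,

$$x_{i,t}-\hat x_{i,t-1}=A_i^\top\varphi_i-\sum_{\tau<t}s_{\tau+1}\cdots s_{t-1}\,\nu_{i,\tau}.$$

With high probability, the $m$ singular values of $A_i$ lie within $C/\sqrt n$ of one. The direction of $\nu_{i,\tau}$ is independent of $A_i$, so $\|A_i\nu_{i,\tau}\|\le C\|\nu_{i,\tau}\|/\sqrt n$. Distinct noises are asymptotically orthogonal. Summing over clients gives

$$\frac1d\sum_i\|x_{i,t}-\hat x_{i,t-1}\|^2\approx\frac{\|\varphi\|^2}d+\sum_{\tau<t}(s_{\tau+1}\cdots s_{t-1})^2\,\frac{\|\nu_\tau\|^2}{d}.$$

By state evolution, the right side is $\approx\operatorname{Var}(h_t-\hat h_{t-1})=J_t-F_{t-1}$. With (19), this is the first variance in (22). ∎
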